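# Resurrecting particles: the black-box cost of Bayesian changepoint inference

Claude

*Autonomous unpublished manuscript*

**Summary.** Exact Bayesian inference for multiple changepoints uses the marginal likelihoods of all $n(n+1)/2$ possible segments of $n$ observations. We determine, up to logarithmic factors, how many are needed by an algorithm that treats the marginal likelihood as a black box. Data are assumed to come from the model, and error is the expected total variation distance from the joint posterior of all changepoints. For every renewal prior and every proper segment model, $O(n^{3/2}\varepsilon^{-1/2}\log^2 n)$ evaluations give a draw with error $\varepsilon$, as do $O(nK\varepsilon^{-1}\log^3 n)$ when $K$ segments are expected. Conversely, for small $\varepsilon\ge 1/n$, any black-box algorithm needs order $n^{3/2}\varepsilon^{-1/2}$ evaluations for some model with geometric segment lengths and conditionally independent, identically distributed observations. The upper bounds come from an on-line filter that periodically restores the particles it has removed. We give a model in which permanent removal forces a linear number of particles, while the new filter has polylogarithmic average cost per observation.

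*Keywords*: Changepoints; Direct simulation; Hellinger distance; Oracle complexity; Particle filtering; Resampling

## 1. Introduction

In many changepoint models the parameters of each segment can be integrated out. The posterior distribution of the changepoints then depends on the data only through the marginal likelihoods $P(s,t)$ of the candidate segments $(s,t]$. Recursions give exact draws from it (Barry and Hartigan, 1992; Liu and Lawrence, 1999; Fearnhead, 2006), and they can be run on line (Fearnhead and Liu, 2007; Adams and MacKay, 2007). These recursions need nothing from the segment model except a routine that returns $P(s,t)$, but they call it a quadratic number of times.

Fearnhead and Liu (2007) reduced the cost by regarding the candidates for the latest changepoint as particles and resampling them. They bounded the error of one resampling step. They also identified the obstacle to a bound for the whole algorithm: later data may favour a particle that has been removed, and it cannot then be 'resurrected'. This leaves a basic question. Over the whole class of models to which the recursions apply, how much computation does an accurate posterior require?

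Other ways of saving computation address different questions. Wyse *et al.* (2011) run the recursions on a coarse grid. Killick *et al.* (2012) prune the search for an optimal segmentation, and Qian *et al.* (2023) share model fits between similar segments; both aim at point estimates. György *et al.* (2012) bound the prediction regret of filters with few particles. Closest to our algorithm is the work of Yang *et al.* (2026), on linear models with at most one change. They merge neighbouring candidates, which afterwards share a predictive distribution and keep fixed relative weights, and they choose each merge to make its immediate error small. We know of no subquadratic algorithm that has been proved to approximate the posterior throughout the class, and of no lower bound.

We answer the question for data generated by the model, counting evaluations of $P(s,t)$ and measuring error by expected total variation distance.

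(a) Up to logarithmic factors, $n^{3/2}$ evaluations suffice for any fixed accuracy, and so do $nK$ when $K$ segments are expected (theorems 1 and 2). No condition is placed on dimension, smoothness, mixing, the sizes of the changes or the distribution of segment lengths.

(b) For algorithms that see the segment model only through these evaluations, the exponent $3/2$ cannot be lowered. The dependence on accuracy is also optimal (theorem 4).

(c) A filter that removes particles permanently can need quadratic cost, whatever its resampling rule (proposition 1).

(d) For geometric segment lengths, and segment models that are consistent under marginalization, accuracy averaged over blocks of time can be maintained indefinitely. The average cost per observation is polylogarithmic in the mean segment length (theorem 3).

The algorithm lets one randomly chosen particle stand in for a group, and recomputes the likelihoods of the whole group at scheduled times. The stand-in is poor only while the data are distinguishing between members of the group. A group of $w$ particles leaves only $\log w$ units of information to be learned, so there can be few such periods, whatever the model. Recomputation erases the error made during a period unless the segment ends within it, and the schedule makes that unlikely.

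Section 2 defines the models. Section 3 gives the algorithm and its guarantees, Section 4 the lower bounds, and Section 5 a discussion of limitations. Proofs are in the appendices.

## 2. Models and notation

The data are $y_{1:n}$. Changepoints form a renewal process started at 0. Its increments have an arbitrary mass function $g$ on $\{1,2,\ldots\}$, and we put $\bar G(l)=\sum_{i>l}g(i)$. The changepoints before $n$ divide $(0,n]$ into segments, and we call this segmentation $\tau$. Let $C_t$ be the latest changepoint strictly before $t$, with 0 counted as a changepoint.

Given the changepoints and the earlier data, $y_t$ has density $f_{s,t}(\cdot\mid y_{1:t-1})$, where $s=C_t$. The $f_{s,t}$ are arbitrary probability densities with respect to a common $\sigma$-finite measure. We call them the *segment model*, and write

$$P(s,t)=\prod_{u=s+1}^{t}f_{s,u}(y_u\mid y_{1:u-1}).$$

This includes the models of Fearnhead and Liu (2007) with proper priors. There $P(s,t)$ is the likelihood of a segment averaged over its model order and parameters. Parameters may be infinite dimensional, and autoregressive lags may reach into earlier segments.

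Let $K$ be the prior expected number of segments in $\tau$, and $K_m$ the expected number that are longer than $m$. Then

$$K_m\le\min(K,\,n/m).\tag{1}$$

We write $\Lambda=1+\lfloor\log_2 n\rfloor$. For distributions $\mu$ and $\nu$, put

$$\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|,\qquad H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2,$$

so that $\|\mu-\nu\|\le H(\mu,\nu)$. Expectations are over data drawn from the model and over any randomness in the algorithm. Constants in $O(\cdot)$ are absolute.

A *black-box algorithm* is given $g$ and the data. It learns about the segment model only by requesting values $P(s,t)$, which it may choose adaptively. Each request is one *evaluation*. For conjugate regression models, stored cumulative sums make the cost of an evaluation independent of $t-s$. When counting other operations we assume exact real arithmetic and tabulated $g$ and $\bar G$.

## 3. On-line inference

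### 3.1. Exact recursions

Let $\pi$ be the posterior of $\tau$, and let $\pi_t$ be the distribution of $C_t$ given $y_{1:t}$. With $F(0)=1$,

$$F(t)=\sum_{s<t}F(s)\,g(t-s)\,P(s,t),\qquad \pi_t(s)\propto F(s)\,\bar G(t-s-1)\,P(s,t).\tag{2}$$

The normalizing constant of $\pi_n$ is the marginal likelihood $Z$ of the data. To draw from $\pi$, take the last changepoint from $\pi_n$ and work backwards. The predecessor of a changepoint $t$ is chosen in proportion to the terms of $F(t)$.

### 3.2. Approximate inference

We replace the array $P(s,t)$ by one that has rank one on each of a collection of squares. This format is borrowed from hierarchical matrices and skeleton approximation (Hackbusch, 1999; Goreinov *et al.*, 1997). Here the array has no smoothness, and accuracy comes from a random choice of rows.

#### 3.2.1. *The schedule*

Fix an integer $m\ge1$. A *dyadic square* of side $w\in\{1,2,4,\ldots\}$ is a set of integer pairs

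$$I\times J=[iw,(i+1)w)\times[jw,(j+1)w),\qquad i,j\ge0.$$

Its *offset* is $d=j-i$. Every $(s,t)$ in it has $(d-1)w<t-s<(d+1)w$. The square is *admissible* if $w=1$ and $d\ge1$, or if $w\ge2$ and

$$d>m,\qquad \sum_{(d-1)w<l<(d+1)w}g(l)\le\frac{\bar G(m)}{m}.\tag{3}$$

A *tile* is an admissible square that lies in no larger admissible square. Dyadic squares are nested, and those of side greater than $t$ that contain $(s,t)$ have offset 0. Hence each pair $s<t$ lies in exactly one tile.

The *checkpoint* of a tile $I\times J$ is $c=\min J$, which exceeds every element of $I$. Let $c_I$ be the earliest checkpoint among tiles whose first factor is $I$. The tiles depend on $g$ and $m$ only.

#### 3.2.2. *The resurrection filter*

At time $t$ we perform the following steps, with the convention $0/0=0$.

*Step 1 (resurrection)*: for each tile $I\times J$ with checkpoint $c=t$, evaluate $P(s,c)$ for all $s\in I$.

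*Step 2 (resampling)*: for each such tile, draw a *representative* $r\in I$ with probability proportional to

$$\{P(r,c)/P(r,c_I)\}^{1/2}.\tag{4}$$

If all these weights vanish, draw $r$ uniformly.

*Step 3 (propagation)*: for each tile with $t\in J$, evaluate $P(r,t)$ for its representative. This defines

$$\tilde P(s,t)=P(s,c)\,\frac{P(r,t)}{P(r,c)},\qquad s\in I.\tag{5}$$

*Step 4 (update)*: apply equations (2) with $\tilde P$ in place of $P$, obtaining $\tilde F(t)$ and $\tilde\pi_t$.

The entries (5) are not formed one by one. A tile contributes

$$\frac{P(r,t)}{P(r,c)}\sum_{s\in I}\tilde F(s)\,P(s,c)\,g(t-s)\tag{6}$$

to $\tilde F(t)$, and one convolution at the checkpoint gives these sums for all $t\in J$. The normalizing constant of $\tilde\pi_t$ is found in the same way. Any probability $\tilde\pi_t(s)$ can then be read off when required.

For joint inference at time $n$ we make $n$ further evaluations and use the exact $P(s,n)$ for the final segment. All other segments use $\tilde P$. Call the resulting distribution of the segmentation $\tilde\pi$, and its normalizing constant $\tilde Z$. If a normalizing constant vanishes, the corresponding distribution is taken to be the prior.

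**Theorem 1.** For every $g$ and every segment model, the filter processes $n$ observations with at most $12mn\Lambda$ evaluations. It uses $O(mn\Lambda^2)$ other operations, or $O(mn\Lambda)$ if $g$ is geometric. If the data come from the model, then

$$\text{(a)}\quad E\,H^2(\pi,\tilde\pi)\le\frac{28\Lambda^2K_m}{m},\qquad E\{(\tilde Z/Z)^{1/2}-1\}^2\le\frac{7\Lambda^2K_m}{m},$$

$$\text{(b)}\quad \frac1n\sum_{t=1}^nE\,H^2(\pi_t,\tilde\pi_t)\le\frac{28\Lambda^2(K_m+1)}{m}.$$

The proof is in Appendix A. By inequality (1), the first bound is at most $28\Lambda^2n/m^2$. It becomes small when $m$ is a little larger than $n^{1/2}$, which is the source of the exponent $3/2$.

### 3.3. Simulating changepoints

We can draw from $\tilde\pi$ backwards, as in Section 3.1. To find the predecessor of $t$, scan $s=t-1,t-2,\ldots$ until the accumulated terms exceed a uniform fraction of $\tilde F(t)$. A complete draw visits each time at most once, and takes $O(n\Lambda)$ operations including the location of tiles.

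The exact likelihood of a given segmentation costs at most $n$ evaluations. We can therefore afford a few steps of an independence Metropolis–Hastings sampler with target $\pi$, using $\tilde\pi$ as both proposal and initial distribution. This reduces the error bound from order $H$ to order $H^2$.

**Theorem 2.** Let $0<\varepsilon<1$. Run the filter with

$$m=\left\lceil\min\{\Lambda(280n/\varepsilon)^{1/2},\ 280\Lambda^2K/\varepsilon\}\right\rceil,$$

followed by $\lceil8\log(2/\varepsilon)\rceil$ independence sampler steps. Let $\hat\pi$ be the distribution of the output given the data. For every $g$ and every segment model, with data from the model, $E\|\hat\pi-\pi\|\le\varepsilon$. The number of evaluations is

$$O\big(\min\{n^{3/2}\varepsilon^{-1/2}\Lambda^2,\ nK\varepsilon^{-1}\Lambda^3\}\big).$$

The same bound multiplied by $\Lambda$ holds for the other operations.

The proof is in Appendix B.

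### 3.4. Unbounded streams

The bounds of theorem 1 grow with the number of segments. For filtering, this growth can be removed under two further conditions.

(i) Segment lengths are geometric: $g(l)=h(1-h)^{l-1}$ with $0<h<1$.

(ii) $P(s,t)$ depends only on $y_{s+1:t}$, and integrating it over $y_{s+1:a}$ gives $P(a,t)$ whenever $s<a<t$.

Condition (ii) holds for independent segments that are stationary, or that follow a regression on a fixed design with a common prior.

Put $W=\lceil2h^{-1}\log\{6/(\varepsilon h^{1/2})\}\rceil$. At each multiple of $W$, start a new copy of the filter as if a changepoint had just occurred, and run it for $2W$ steps. Let $\hat\pi_t$ be the output of the oldest running copy. Only the latest $2W$ observations are needed.

**Theorem 3.** Assume conditions (i) and (ii), with data from the model. Let $0<\varepsilon<1$ and $L=\log\{3/(h\varepsilon)\}$. For a suitable $m=O(L^3/\varepsilon^2)$,

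$$\sup_{i\ge0}\ \frac1W\sum_{t=iW+1}^{(i+1)W}E\|\hat\pi_t-\pi_t\|\le\varepsilon.$$

In each of these blocks, the average number of evaluations and other operations per observation is $O(L^4/\varepsilon^2)$.

The proof is in Appendix C.

## 4. Lower bounds

### 4.1. General algorithms

The *error* of an algorithm that outputs a segmentation is $E\|\hat\pi-\pi\|$, where $\hat\pi$ is the distribution of its output given the data. In the next result the algorithm may be randomized, may work off line and may do unlimited computation between evaluations.

**Theorem 4.** There is an absolute constant $c_0\in(0,1/18)$ with the following property. Let $g$ be geometric with integer mean $\ell$, let $n\ge6\ell$, and let $1\le m\le c_0\ell$. For any black-box algorithm that makes at most $mn$ evaluations,

(a) there is a segment model for which its error is at least $c_0\min\{1,n/(\ell m)\}$;

(b) there is a segment model, with observations that are independent and identically distributed given the segment parameter, for which its error is at least $c_0\min\{1,n/\ell^2\}$.

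The proof is in Appendix D. Its models have finite alphabets whose size depends on $n$.

Suppose that $\varepsilon\ge1/n$ is below a sufficiently small absolute constant. Take $\ell=\lfloor\{c_0n/(2\varepsilon)\}^{1/2}\rfloor$ and $m=c_0\ell$ in part (b). The error then exceeds $\varepsilon$. Thus order $n^{3/2}\varepsilon^{-1/2}$ evaluations are necessary, and theorem 2 is optimal to within a factor $O(\log^2n)$.

Part (a) treats each geometric prior separately. Here $K$ is of order $n/\ell$. For large $\ell$ and small $\varepsilon$, order $n\min(K/\varepsilon,\ell)$ evaluations are therefore necessary. So the second bound of theorem 2 is optimal up to logarithmic factors when $K/\varepsilon\le\ell$.

### 4.2. Filters without resurrection

A *pruning filter* reports at time $t$ a distribution supported on a set $S_t\subseteq S_{t-1}\cup\{t-1\}$. It may choose $S_t$ by any rule based on $y_{1:t}$, independent randomness and full knowledge of the model. Both resampling algorithms of Fearnhead and Liu (2007) are of this kind. We use their measure of error, the Kolmogorov–Smirnov distance, which never exceeds total variation distance.

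**Proposition 1.** Let $n$ be a multiple of 4, and let $g$ be geometric with mean $n$. There is a segment model, with conditionally independent and identically distributed observations, for which the following holds. If a pruning filter has $E|S_u|\le n/8$ for some $u\in(n/4,n/2]$, then its expected Kolmogorov–Smirnov distance from $\pi_t$ is at least $1/50$ for every $t\in(3n/4,n]$.

The proof is in Appendix D. For this model, a pruning filter with time-averaged error below $1/200$ must make at least $n^2/32$ particle updates in expectation. Since $K<2$, theorem 1(b) gives time-averaged error $\varepsilon$ with $O(n\Lambda^3/\varepsilon^2)$ evaluations.

## 5. Discussion

For well-specified models, the black-box cost of sampling the changepoint posterior to a small fixed error is $n^{3/2}$, up to logarithmic factors. The upper bound uses only that segment likelihoods are probability densities and that segment lengths follow their prior.

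The guarantees are averages over the model. If the data instead have a density at most $A$ times the model's marginal density, the error bounds of theorems 1 and 2 are multiplied by at most $A$. Some averaging is unavoidable: Appendix D.3 shows that a black-box algorithm needs order $n^2$ evaluations to be accurate on every data set. The lower bounds do not restrict algorithms that exploit the form of a particular model.

Resurrection requires access to past data, or to cumulative summaries of them. The work is uneven over time, being greatest at checkpoints. If $P(s,t)$ can be computed only by a pass through the whole segment, the number of evaluations understates the running time.

We have not optimized constants or run numerical experiments. With the constants proved here, theorem 2 improves on the exact algorithm only for very large $n$. It remains open whether the logarithmic factors can be removed, and whether theorem 3 extends to other distributions of segment length.

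## Appendix A: Proof of theorem 1

### A.1. Cost

Consider squares of a fixed side, at least 2, with non-negative offset. The first condition in (3) fails for $m+1$ offsets. For the remaining offsets the ranges of summation lie in $(m,\infty)$, and each integer lies in at most two ranges. Their sums therefore total at most $2\bar G(m)$, so fewer than $2m$ fail the second condition. In all, at most $3m$ offsets are inadmissible.

A tile of side $w$ lies in an inadmissible square of side $2w$. Such a square has at most two quarters with a given second factor $J$. Hence at most $6m$ tiles have second factor $J$.

For each $w$, at most $n/w$ such intervals $J$ begin by time $n$, and at most $\Lambda$ values of $w$ occur. A tile needs fewer than $2w$ evaluations. The total is at most $12mn\Lambda$.

Admissibility depends only on $(w,d)$ and is inherited by dyadic subsquares, so the offsets of tiles can be listed once for each side. The convolution in expression (6), and its counterpart with $\bar G$, take $O\{w\log(2w)\}$ operations by the fast Fourier transform. For geometric $g$ the kernels factorize in $s$ and $t$, and $O(w)$ operations suffice. This proves the statements about cost.

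### A.2. The error for one segment

Let $\rho_s$ be the prior probability of a changepoint at $s$, with $\rho_0=1$. When $\rho_s>0$, let $E_s$ denote expectation under the following law. The data $y_{1:s}$ have their distribution given a changepoint at $s$. Each later $y_t$ is drawn from $f_{s,t}$, and representatives are drawn by rule (4).

By the renewal property, this is the law up to time $t$ conditional on $C_t=s$. It is also the law up to time $t$ conditional on $s$ and $t$ being successive changepoints. Define

$$e(s,t)=1-E_s\big[\{\tilde P(s,t)/P(s,t)\}^{1/2}\big].$$

The next lemma uses a square-root likelihood argument familiar from the theory of fractional posteriors (Walker and Hjort, 2001; Zhang, 2006).

**Lemma 1.** Fix $s$ and $w$. Let $I\times J_1,\ldots,I\times J_k$ be the tiles of side $w$ that have $s\in I$ and checkpoint at most $n$. Then $e(s,t)\ge0$ on these tiles, and

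$$\sum_{i=1}^k\ \max_{t\in J_i,\ t\le n}e(s,t)\le\log w.$$

*Proof.* Order the checkpoints as $c_I=c_1<\cdots<c_k$, and put $c_{k+1}=n$. Under $E_s$, every $P(s,t)$ is almost surely positive. For $t\ge c_1$ define

$$V_r(t)=\left\{\frac{P(r,t)/P(r,c_1)}{P(s,t)/P(s,c_1)}\right\}^{1/2},\qquad V(t)=\sum_{r\in I}V_r(t).$$

Passing from $t-1$ to $t$ multiplies $V_r$ by $(f_{r,t}/f_{s,t})^{1/2}$. By the Cauchy–Schwarz inequality this factor has conditional mean at most 1. Thus $V$ is a supermartingale. Also $V(c_1)\le w$ and $V(t)\ge V_s(t)=1$, so $\log V(t)$ is non-negative and integrable.

At checkpoint $c_i$, rule (4) chooses $r$ with probability $V_r(c_i)/V(c_i)$. For that choice and $t\in J_i$,

$$\{\tilde P(s,t)/P(s,t)\}^{1/2}=V_r(t)/V_r(c_i).$$

Since $V_r(c_i)=0$ implies $V_r(t)=0$, averaging over $r$ gives

$$e(s,t)=1-E_s\{V(t)/V(c_i)\}\ge0.$$

Now $t\le c_{i+1}$. The supermartingale property and $1-x\le-\log x$ yield

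$$e(s,t)\le1-E_s\{V(c_{i+1})/V(c_i)\}\le E_s\log V(c_i)-E_s\log V(c_{i+1}).$$

The sum over $i$ telescopes to at most $\log w$. ∎

Summing $\log w$ over the sides $w\le n$ gives at most $0.35\Lambda^2$. Tiles of side 1 have no error. By condition (3), a larger tile has $t-s>m$ throughout, and satisfies $\sum_{t\in J}g(t-s)\le\bar G(m)/m$. Since $K_m=\bar G(m)\sum_{s<n-m}\rho_s$, lemma 1 gives

$$\delta:=\sum_{s<t<n}\rho_s\,g(t-s)\,e(s,t)\le0.35\Lambda^2K_m/m.\tag{7}$$

For part (b) we also need the error of an unfinished segment,

$$\delta_t=\sum_{s<t}\rho_s\,\bar G(t-s-1)\,e(s,t).$$

Take a tile of side $w\ge2$ with checkpoint $c\le n$, and let $s\in I$. Then $c-s>mw$. As $\bar G$ is non-increasing,

$$\sum_{t\in J}\bar G(t-s-1)\le\frac{c-s}{m}\,\bar G(c-s-1)\le\frac1m\sum_{t=s+1}^n\bar G(t-s-1).$$

Moreover $\rho_s\bar G(t-s-1)=\Pr(C_t=s)$, and these probabilities sum to $n$ over $s<t\le n$. Lemma 1 therefore gives

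$$\frac1n\sum_{t=1}^n\delta_t\le0.35\Lambda^2/m.\tag{8}$$

### A.3. Combining segments

We need a form of the approximate subadditivity of squared Hellinger distance (compare Jayram, 2009).

**Lemma 2.** Let $\lambda_1,\ldots,\lambda_n\ge0$ be adapted to a filtration $(\mathcal G_i)$, with $E(\lambda_i\mid\mathcal G_{i-1})\le1$. Put $\Delta=\sum_iE(1-\lambda_i^{1/2})$. Then $E\prod_i\lambda_i^{1/2}\ge1-10\Delta$.

*Proof.* Let $X_k=\prod_{i\le k}\lambda_i^{1/2}$ and $\eta_k=1-E(\lambda_k^{1/2}\mid\mathcal G_{k-1})\ge0$. Let $T$ be the first $k$ with $X_k>2$, or $n$ if there is none. Then

$$1-EX_T=\sum_kE(1_{\{k\le T\}}X_{k-1}\eta_k)\le2\Delta.$$

Because $X_k^2$ is a supermartingale, $EX_T^2\le1$, and hence $E(X_T-1)^2\le4\Delta$. For $x\ge2$ we have $x\le2(x-1)^2$, so $E(X_T1_{\{X_T>2\}})\le8\Delta$. Finally $X_n=X_T$ whenever $X_T\le2$. Thus $EX_n\ge1-2\Delta-8\Delta$. ∎

Let $R$ be the list of representatives, and let $\phi(R\mid y)$ be the product of their selection probabilities. The true joint density of $(\tau,y,R)$ is

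$$p=\Pr(\tau)\,\phi(R\mid y)\prod_{(s,t]\in\tau}P(s,t).$$

Define $\tilde p$ by replacing $P$ with $\tilde P$ in every segment but the last.

This is also a probability density, as the following construction shows. Draw $\tau$, and then generate observations and representatives in time order. In a non-final segment $(s,t]$, let $c$ be the checkpoint of the tile containing $(s,t)$. Draw $y_{s+1:c}$ from the densities $f_{s,u}$. Then $P(s,c)>0$ almost surely, so the tile's representative has $P(r,c)>0$. Draw $y_{c+1:t}$ from the densities $f_{r,u}$. By equation (5), the resulting joint density is $\tilde p$.

The factor $\phi$ does not involve $\tau$. Hence the conditional distributions of $\tau$ given $(y,R)$ under $p$ and $\tilde p$ are $\pi$ and $\tilde\pi$.

Work under $p$. Let $\lambda_i$ be the ratio $\tilde P/P$ for the $i$th segment if it exists and is not the last, and let $\lambda_i=1$ otherwise. Let $\mathcal G_i$ be generated by $\tau$ together with the data and representatives up to the end of that segment (up to $n$ if there is no such segment). A non-trivial $\lambda_i$ equals $\prod_{u=c+1}^tf_{r,u}/f_{s,u}$, with $r$ chosen at time $c$. So $E(\lambda_i\mid\mathcal G_{i-1})\le1$, and lemma 2 applies with $\Delta=\delta$. It gives

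$$H^2(p,\tilde p)=2\Big(1-E\prod_i\lambda_i^{1/2}\Big)\le20\delta.\tag{9}$$

The marginal densities of $(y,R)$ are $\mu=Z\phi$ and $\tilde\mu=\tilde Z\phi$. Marginalization cannot increase $H$, so

$$E\{(\tilde Z/Z)^{1/2}-1\}^2\le H^2(\mu,\tilde\mu)\le20\delta.$$

By the triangle inequality,

$$\{E\,H^2(\pi,\tilde\pi)\}^{1/2}=H(\mu\pi,\mu\tilde\pi)\le H(p,\tilde p)+H(\tilde\mu,\mu)\le2(20\delta)^{1/2}.$$

With inequality (7), this proves part (a).

For part (b), repeat the argument with $y_{1:t}$ and the representatives drawn by time $t$, now using $\tilde P$ for the last segment too. Then $\Delta\le\delta+\delta_t$. Passing from the segmentation to $C_t$ gives $E\,H^2(\pi_t,\tilde\pi_t)\le80(\delta+\delta_t)$. Average over $t$ and apply inequalities (7) and (8). ∎

## Appendix B: Proof of theorem 2

We adapt the standard coupling for the independence sampler (Liu, 1996) to weights that may be unbounded.

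Fix the data and the representatives. Write $H=H(\pi,\tilde\pi)$, and let $v=\pi/\tilde\pi\in[0,\infty]$ on the union of the two supports. A step from $x$ draws $z\sim\tilde\pi$ and a uniform variable $U$, and moves to $z$ if $Uv(x)\le v(z)$. This leaves $\pi$ invariant and requires $v$ only up to a constant factor.

We claim that after $k$ steps from $\tilde\pi$, the total variation distance from $\pi$ is at most

$$5H^2+(7/8)^k.\tag{10}$$

We may assume that $H\le1/2$. Run a second chain from $\pi$, using the same $z$ and $U$ at each step. Where $v>4$ we have $(\sqrt\pi-\sqrt{\tilde\pi})^2\ge\pi/4\ge\tilde\pi$. So the probability that either chain starts with $v>4$ is at most $5H^2$.

Suppose that both current states have $v\le4$. If $4U\le v(z)$, both chains accept and agree from then on. This has probability

$$\sum_z\min\{\tilde\pi(z),\pi(z)/4\}\ge(1-\|\pi-\tilde\pi\|)/4\ge1/8.$$

Otherwise $v(z)<4$, so both states still have $v\le4$ after the step. This proves bound (10).

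Averaging and using theorem 1 gives

$$E\|\hat\pi-\pi\|\le140\Lambda^2K_m/m+(7/8)^k.$$

By inequality (1), the stated choices make each term at most $\varepsilon/2$. There are at most $12mn\Lambda+(k+2)n$ evaluations, and $k=O(m)$. The cost bounds follow. ∎

## Appendix C: Proof of theorem 3

Let $\pi_t^a$ be the exact filter for the model started with a changepoint at $a$, applied to $y_{a+1:t}$. The variance argument below is a discrete-time counterpart of the Doeblin case in Kim *et al.* (2021).

**Lemma 3.** Under the assumptions of theorem 3, for $1\le a<t$,

$$E\|\pi_t-\pi_t^a\|\le3h^{-1/2}(1-h)^{(t-a-1)/2}.$$

*Proof.* Take $b<s<t$. Work first in the model started at $b$, conditional on $y_{b+1:s}$. Let $B$ indicate a changepoint at $s$, so that $EB=h$. Put

$$B_u=E(B\mid y_{b+1:u}),\qquad B^*=E(B\mid y_{b+1:t},C_t).$$

Then $B^*=0$ if $C_t<s$, and $B^*=1$ if $C_t=s$. For $u>s$, the event $C_t=u$ is independent of $(B,y_{b+1:u})$. Given this event, so are the later data. Hence $B^*=B_u$ on it. Since $EB_u^2$ is non-decreasing in $u$,

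$$E(B^*)^2=\Pr(C_t=s)+\sum_{s<u<t}\Pr(C_t=u)\,EB_u^2\le h(1-h)^{t-s-1}+EB_t^2.$$

As $B_t=E(B^*\mid y_{b+1:t})$, we obtain $E(B^*-B_t)^2\le h(1-h)^{t-s-1}$.

Conditioning on $B=1$ changes $\pi_t^b$ into $\pi_t^s$. By Bayes's theorem, the density of the latter with respect to the former is $B^*/B_t$. Therefore

$$E(\|\pi_t^b-\pi_t^s\|\mid B=1)=\frac{E|B^*-B_t|}{2h}\le\tfrac12h^{-1/2}(1-h)^{(t-s-1)/2}.\tag{11}$$

This holds for almost every fixed $y_{b+1:s}$, with the later data drawn from the model started at $s$. It is trivially true for $b=s$.

Now return to the original model. By conditions (i) and (ii), the data after $a$ have the law of the model started at $a$. The first changepoint at or after $a$ equals $s$ with probability $h(1-h)^{s-a}$. When $s<t$, apply inequality (11) with $b=0$ and with $b=a$. This gives

$$E\|\pi_t-\pi_t^a\|\le(1-h)^{t-a}+h^{1/2}(1-h)^{(t-a-1)/2}\sum_{i\ge0}(1-h)^{i/2}.$$

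The last sum is at most $2/h$. ∎

A copy started at $a>0$ is used only when $t-a-1\ge W$. Lemma 3 then gives $E\|\pi_t-\pi_t^a\|\le\varepsilon/2$. For $a=0$ this term is zero.

The data after $a$ follow the model started at $a$, so theorem 1 applies to each copy with $n=2W$. Here $K\le1+2hW=O(L)$ and $\Lambda=O(L)$. Over either half of its run, the copy's average expected distance from $\pi_t^a$ is at most $\{56\Lambda^2(K+1)/m\}^{1/2}$. This is at most $\varepsilon/2$ for some $m=O(L^3/\varepsilon^2)$. At most two copies run in any block, so the average cost is $O(m\Lambda)$. ∎

## Appendix D: Proofs of the lower bounds

### D.1. Two families of models

Let $h=1/\ell$ and let $q$ be prime. The notation $o(1)$ refers to $q\to\infty$ with $n$ and $\ell$ fixed, and is uniform over algorithms. Each segment has an independent *order* $k$, drawn from $g$.

*Family A* is indexed by an array $x_{s,u}\in\mathbb F_q$. In a segment starting at $s$, the first $k$ observations are independent and uniform on $\mathbb F_q$. The later ones are $y_u=x_{s,u}$.

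*Family B* is indexed by a permutation $\psi$ of $\mathbb F_q^2$. A segment draws a polynomial $\theta$ uniformly from those of degree less than $k$. Its observations are $y_u=\psi\{X_u,\theta(X_u)\}$, with the $X_u$ independent and uniform. As in the secret sharing scheme of Shamir (1979), the values of $\theta$ at any $k$ distinct points are independent and uniform.

We choose the index uniformly and bound the average error from below. Some member of the family then has at least that error.

Let $\kappa(a,b)$ be the least order under which a single segment $(a,b]$ could produce $y_{a+1:b}$. In family A,

$$P(a,b)=\sum_{k\ge\kappa(a,b)}g(k)\,q^{-\min(k,\,b-a)}.$$

In family B, when the $X_u$ are distinct, the same formula holds with an extra factor $q^{-(b-a)}$. So an evaluation tells the algorithm only $\kappa(a,b)$.

With probability $1-o(1)$, the following description holds for all pairs. We have $\kappa(a,b)=b-a$, except that $\kappa(a,b)=k$ when $b-a>k$ and

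- in family A, $(a,b]$ is an initial part of a true segment of order $k$;
- in family B, $(a,b]$ is contained in a true segment of order $k$.

Call these exceptional pairs *revealing*.

For family A the description holds because each unforced equality $y_u=x_{a,u}$ has probability $1/q$.

For family B, the $X_u$ are distinct with probability $1-o(1)$. Within one segment, the interpolating polynomial for $(a,b]$ is then uniform among those of degree less than $\min(k,b-a)$. It has full degree with probability $1-o(1)$.

Now suppose that $(a,b]$ meets several segments, and let $D$ be its intersection with the first. Consider the coefficient of degree $b-a-1$ in the interpolating polynomial. By Lagrange's formula, the constant term of the first segment's polynomial enters it with multiplier

$$\sum_{u\in D}\ \prod_{u'\in(a,b],\ u'\ne u}(X_u-X_{u'})^{-1}.$$

This rational function is non-zero, since it has a pole along $X_u=X_{u'}$ for $u\in D$ and $u'\notin D$. Its numerator has degree at most $n^2$. A non-zero polynomial of degree at most $n^2$ vanishes at a uniform point with probability at most $n^2/q$ (Schwartz, 1980). When the multiplier is non-zero the coefficient is uniform, and so is non-zero with probability $1-1/q$. This proves the description.

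Call a true segment *exposed* if its length exceeds its order. When the description holds, the exposed segments are exactly the maximal intervals with $\kappa(a,b)<b-a$. These intervals are determined by the model and the data. The posterior therefore has expected mass $1-o(1)$ on segmentations that contain all of them. It follows that

$$\text{average error}\ge\Pr(\text{the output omits an exposed segment})-o(1).\tag{12}$$

After averaging over the index, the data alone carry no information about the segmentation or the orders. In family A they are uniform. In family B, given that the $X_u$ are distinct, they form a uniform sequence of distinct symbols. At a cost of $o(1)$, we may thus give the algorithm independent data and answer its requests according to the description above. Conditioning on these data and on its random choices, we may take the algorithm to be deterministic.

### D.2. Proof of theorem 4

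Label the times $1,\ldots,n-1$ independently as *change*, *mark* or *blank*, with probabilities $h$, $h(1-h)$ and $(1-h)^2$. If $v$ is the first mark in a segment $(s,t]$, give the segment order $v-s$. A segment with no mark is unexposed, and its order affects no answer. This reproduces the joint law of the segmentation and the orders of its exposed segments.

Put $\gamma=4^{-10}/20$ and require $c_0\le\gamma/8$. Set $j=\lfloor\gamma\ell/(8m)\rfloor$ for family A, and $j=1$ for family B. In both cases

$$1\le j\le\gamma\ell/(8m)\le\ell/16.$$

Take $N_0=\lfloor(n-1)/(5\ell)\rfloor\ge n/(10\ell)$ disjoint windows, each consisting of five consecutive parts of length $\ell$. We distinguish two patterns.

- A window is *empty* if it has one change in its first part, one change in its fifth part, and blanks elsewhere.
- A window is *loaded* if it has two such outer changes, a change $s$ in its second part, a mark $v$ in its third part, a change $t\in(v,v+j]$, and blanks elsewhere.

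Between its outer changes, an empty window has no exposed segment. A loaded window has exactly one, namely $(s,t]$.

A window is empty with probability $(1-h)^{10\ell-4}\ge4^{-10}$. Given the positions of the outer changes, the odds of loaded against empty are $\ell^2jh^3(1-h)^{-5}$. The corresponding conditional probability $\beta$ of being loaded satisfies

$$j/(2\ell)\le\beta\le1/8.$$

Call a window *open* if it is empty or loaded, and let $N$ be the number of open windows. The variable $N/N_0$ lies in $[0,1]$ and has mean at least $20\gamma$. So it is at least $10\gamma$ with probability at least $10\gamma$. In particular, $N\ge\gamma n/\ell$ with probability at least $\gamma$. We work on this event.

Tell the algorithm which windows are open, their outer changes, and all labels outside them. The open windows are then independently loaded with probability $\beta$. In a loaded window, $(s,v,t)$ is uniform over $\ell^2j$ triples.

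A request *hits* a window if it is a revealing pair for that window's hidden segment. Such a request has both ends in the window. A request that is not a hit has an answer that is fixed by the information disclosed. After a hit, we also disclose the whole window.

A fixed request hits a loaded window with probability at most $j/\ell^2$. Indeed, in family A a hit by $(a,b)$ requires $s=a$ and $v<b\le t$, which allows at most $j^2$ triples. In family B, where $j=1$, it requires $(s,t)=(a,b)$.

Treat the segments in the algorithm's output as further requests. There are then at most $2mn$ requests in all. If a loaded window is never hit, the output omits an exposed segment.

Call an open window *neglected* if, at the end, it has not been hit and contains at most $4mn/N$ requests. Fewer than $N/2$ open windows contain more requests than this. By Markov's inequality, fewer than $N/4$ are loaded with probability at least $1/2$. So, with probability at least $1/2$, at least $N/4$ windows are neglected.

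Condition on the complete record of requests and answers, which determines the neglected windows. Since the algorithm is deterministic, this record imposes a separate constraint on each window. The windows therefore remain independent. In a neglected window, the requests exclude a fraction at most

$$\frac{4mn}{N}\cdot\frac{j}{\ell^2}\le\frac{4mj}{\gamma\ell}\le\frac12$$

of the triples. That window is thus loaded with conditional probability at least $\beta/2$.

Combining these bounds, the output omits an exposed segment with probability at least

$$\frac\gamma2\left\{1-(1-\beta/2)^{\gamma n/(4\ell)}\right\}\ge\frac\gamma2\left\{1-\exp\left(-\frac{\gamma jn}{16\ell^2}\right)\right\}.$$

For family A we have $j\ge\gamma\ell/(16m)$, and for family B we have $j=1$. Take $c_0$ small and then $q$ large in inequality (12). Parts (a) and (b) follow. ∎

### D.3. Accuracy on every data set

Use family B with $n=6\ell$ and $j=1$, so that there is one window. Condition on its being loaded, an event whose probability is positive and does not depend on $q$.

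Suppose that an algorithm makes at most $\ell^2/2-n$ evaluations. Its requests are fixed until its first hit, so it outputs the hidden segment with probability at most $1/2+o(1)$. The posterior probability of that segment tends to 1 in probability. Hence, for some model and data set, the algorithm is at total variation distance at least $1/2-o(1)$ from the posterior.

### D.4. Proof of proposition 1

Use family B with $\psi$ the identity and every order fixed at $k=n/2$. The description of $\kappa$ in Section D.1 was proved conditionally on the orders, so it still holds.

For $1\le s\le n/4$, let $A_s$ be the event that $s$ is the only changepoint in $\{1,\ldots,n-1\}$. Its probability is $n^{-1}(1-1/n)^{n-2}\ge1/(\mathrm{e}n)$.

No segment has more than $k$ observations by time $u$. Given that $X_1,\ldots,X_u$ are distinct, the data $y_{1:u}$ are therefore independent of the changepoints, and so is $S_u$. Thus

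$$\sum_{s=1}^{n/4}\Pr(A_s,\ s\notin S_u)\ge\frac{n/4-E|S_u|}{\mathrm{e}n}-o(1)\ge\frac1{8\mathrm{e}}-o(1).$$

Fix $t\in(3n/4,n]$. With probability $1-o(1)$, the variable $\min(C_t,t-k)$ equals the least $a$ for which $y_{a+1:t}$ lie on one polynomial of degree less than $k$. The latter is a function of the data. On $A_s$ we have $C_t=s<t-k$, so $\pi_t(s)\to1$ in probability.

If $s\notin S_u$, then $s\notin S_t$, and the pruning filter gives $s$ no mass. Its Kolmogorov–Smirnov distance from $\pi_t$ is then at least $\pi_t(s)/2$. The expected distance is at least $1/(16\mathrm{e})-o(1)$, which exceeds $1/50$ for large $q$. ∎

## References

Adams, R. P. and MacKay, D. J. C. (2007) Bayesian online changepoint detection. *Preprint* arXiv:0710.3742.

Barry, D. and Hartigan, J. A. (1992) Product partition models for change point problems. *Ann. Statist.*, **20**, 260–279.

Fearnhead, P. (2006) Exact and efficient Bayesian inference for multiple changepoint problems. *Statist. Comput.*, **16**, 203–213.

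Fearnhead, P. and Liu, Z. (2007) On-line inference for multiple changepoint problems. *J. R. Statist. Soc.* B, **69**, 589–605.

Goreinov, S. A., Tyrtyshnikov, E. E. and Zamarashkin, N. L. (1997) A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, **261**, 1–21.

György, A., Linder, T. and Lugosi, G. (2012) Efficient tracking of large classes of experts. *IEEE Trans. Inform. Theory*, **58**, 6709–6725.

Hackbusch, W. (1999) A sparse matrix arithmetic based on H-matrices, part I. *Computing*, **62**, 89–108.

Jayram, T. S. (2009) Hellinger strikes back: a note on the multi-party information complexity of AND. In *Proc. APPROX–RANDOM*, pp. 562–573. Berlin: Springer.

Killick, R., Fearnhead, P. and Eckley, I. A. (2012) Optimal detection of changepoints with a linear computational cost. *J. Am. Statist. Ass.*, **107**, 1590–1598.

Kim, J. W., Mehta, P. G. and Meyn, S. (2021) The conditional Poincaré inequality for filter stability. *Preprint* arXiv:2103.14631.

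Liu, J. S. (1996) Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statist. Comput.*, **6**, 113–119.

Liu, J. S. and Lawrence, C. E. (1999) Bayesian inference on biopolymer models. *Bioinformatics*, **15**, 38–52.

Qian, C., Wang, G. and Zou, C. (2023) Reliever: relieving the burden of costly model fits for changepoint detection. *Preprint* arXiv:2307.01150.

Schwartz, J. T. (1980) Fast probabilistic algorithms for verification of polynomial identities. *J. Ass. Comput. Mach.*, **27**, 701–717.

Shamir, A. (1979) How to share a secret. *Commun. ACM*, **22**, 612–613.

Walker, S. and Hjort, N. L. (2001) On Bayesian consistency. *J. R. Statist. Soc.* B, **63**, 811–821.

Wyse, J., Friel, N. and Rue, H. (2011) Approximate simulation-free Bayesian inference for multiple changepoint models with dependence within segments. *Bayesian Anal.*, **6**, 501–528.

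Yang, Z., Fearnhead, P. and Grose, D. (2026) Bagel: a fast Bayesian online changepoint detection algorithm for linear models via posterior merging. *Preprint* arXiv:2611.03230.

Zhang, T. (2006) From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, **34**, 2180–2210.
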